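# Natural Gradient Descent with Random Initialization Learns Sigmoidal Two-layer Networks without a Plateau

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amari conjectured in 1998 that the plateaus of backpropagation may disappear when the natural gradient is used. We prove this for the population loss of sigmoidal two-layer teacher–student networks with Gaussian inputs, unit-norm hidden weights and orthonormal teacher units. Both layers of a student of width $p$ are trained from a random initialization, with Gaussian output weights of arbitrary variance. With high probability, the loss along the natural gradient flow is $(1+\widetilde O(1/p))\,e^{-2t}L(0)$ uniformly in $t\ge0$, and every teacher unit is recovered exactly. The same holds for natural gradient descent with a small constant stepsize. The required width is smaller than the input dimension, and is independent of it when the teacher's output weights have distinct magnitudes. The proof shows that the neurons starting closest to a singularity of the Fisher metric reach the teacher units almost at once, and that each of them then screens its unit from the other neurons. We also show that ordinary gradient flow does stall in this model.

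## 1 Introduction

The learning curve of a multilayer perceptron often contains long stretches on which the loss hardly decreases. Saad and Solla [15] traced these plateaus, in teacher–student networks, to a phase in which the student units have not yet specialized. Fukumizu and Amari [6] related them to singular parameters, at which the network reduces to a smaller one.

Amari [1] suggested that preconditioning the gradient by the inverse Fisher matrix may remove the plateaus. Simulations, order-parameter calculations and local analyses support this conjecture [2, 5, 9, 12, 13]. To our knowledge, it has not been proved along a whole trajectory, from a random start, for a network that must learn several nonlinear features.

We give such a proof. Let $X\sim\mathcal N(0,I_d)$ and consider

$$
f(X)=\sum_{i=1}^p a_i\,\sigma(w_i\cdot X),\qquad f_*(X)=\sum_{j=1}^r b_j\,\sigma(v_j\cdot X),\qquad L=\tfrac12\,\mathbb E\,(f-f_*)^2. \tag{1}
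$$

The vectors $v_j$ are orthonormal. The trained parameters are $a_i\in\mathbb R$ and $w_i\in\mathbb S^{d-1}$.

*Example.* The results cover $\sigma=\tanh$, $\operatorname{erf}$ and $\arctan$, with the following teachers among others.

1) The committee machine $b_1=\dots=b_r=1$. For fixed $r$ and large $d$, one may take $p=\lfloor d^{0.9}\rfloor$.
2) Power-law weights $b_j=j^{-q}$ with $q>0$. A width polynomial in $r$ works in all sufficiently large dimensions.

The natural gradient flow moves $f$ along the projection of $f_*-f$ onto the tangent space of the model. Its loss is therefore never smaller than $e^{-2t}L(0)$, the value attained by unconstrained gradient flow in function space. We show that it essentially attains this value.

**Theorem** (Informal version of Theorem 2.1). *With high probability, the randomly initialized natural gradient flow exists for all time and satisfies $L(t)=(1+\widetilde O(1/p))\,e^{-2t}L(0)$ for all $t\ge0$. Exactly $r$ student units converge to the teacher units, and the other output weights tend to zero.*

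**Theorem** (Informal version of Theorem 2.2). *Ordinary gradient flow starts by decreasing the loss at a rate of order one, but the time it needs to learn any fixed fraction of the nonlinear part of $f_*$ tends to infinity.*

### 1.1 Comparison and challenges

**Local versus global analysis.** Rattray, Saad and Amari [12, 13] derived order-parameter equations for natural gradient learning in soft committee machines. They found shorter plateaus, and [12] reports no visible plateau in a numerical example with more student than teacher units. Inoue, Park and Okada [9] analyzed two units near a saddle. The papers [2, 5] study the dynamics near singularities where two units coincide or an output weight vanishes. Our result covers the entire trajectory and a growing number of units. The model differs from the soft committee machine in that we train the output weights and normalize the hidden weights.

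**Interpolation versus feature learning.** Fast convergence is known for deep linear networks [4]. For nonlinear networks, the global guarantees in [3, 17] concern a finite training set on which the Jacobian has full row rank, so that the tangent space contains the residual. This fails for (1). At initialization, the tangent space misses almost all of the nonlinear part of the teacher (Theorem 2.1(4)). Some hidden weights must move a distance of order one, and the inverse Fisher matrix must be controlled while they do.

**Sigmoidal activations.** Ren, Nichani, Wu and Lee [14] showed that stochastic gradient descent learns orthonormal teacher units through successive transitions, for even activations with information exponent above two. We use their device of greedily matching students to teachers by predicted transition times. Related deflation effects appear in [7]. A sigmoid has a linear Hermite component, which pulls all students in the same direction and couples all blocks of the Fisher matrix. When the $b_j$ coincide, this pull does not distinguish the teacher units. We must then track the dynamics accurately enough to see initial overlaps of size $d^{-1/2}$.

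### 1.2 Insights and discussions

**Small output weights accelerate learning.** Under the natural gradient, the amplitude of a neuron relaxes linearly, while its direction moves at a speed inversely proportional to the amplitude. This is the network counterpart of the dynamical low-rank equations of Koch and Lubich [10]. Hou, Li and Zhang [8, Theorem 2.2] use the same amplitude–direction splitting to show that Riemannian gradient flow escapes rank-deficient spurious critical points. Among $p$ Gaussian output weights, a few are about $p$ times smaller than the typical one. These neurons learn the features.

**The role of width.** The remaining neurons barely turn, but together they absorb the linear part of the target. Each neuron therefore feels only a $1/p$ share of the common pull. This is enough to start the fast neurons moving, and too weak to bring them together.

### 1.3 Organization of this paper

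Section 2 states the results and sketches the argument. Section 3 proves Theorem 2.1 through a three-stage description of the trajectory. Section 4 proves Theorem 2.2, and Section 5 concludes. The proofs of the lemmas are in Appendix A.

## 2 Main results

### 2.1 Preliminaries

**Notations.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the Gaussian $L^2$ norm or an operator norm. For $u=(u_1,\dots,u_p)\in(\mathbb R^d)^p$, $\|u\|_q$ is the $\ell^q$ norm of $(|u_i|)_i$. Put $\varphi(w)=\sigma(w\cdot X)$. The function $\widetilde f$ is $f$ minus its projection onto the linear functions. Let $\sigma=\sum_n\sigma_nH_n$ be the expansion in orthonormal Hermite polynomials, and set $c_n=\sigma_n^2$.

**Assumptions.**

*Assumption 1.* The activation $\sigma$ is odd and $C^2$, with $\sigma'$ and $\sigma''$ bounded, and $c_1,c_3>0$.

The three sigmoids above satisfy this. Indeed, for standard normal $Z$, they have $\sigma_1=\mathbb E\sigma'(Z)>0$ and $\sqrt6\,\sigma_3=\mathbb E[Z\sigma''(Z)]<0$.

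*Assumption 2.* The $v_j$ are orthonormal and $1/\kappa\le|b_j|\le1$. We put
$$\Delta=\min\Big\{1,\ \min_{j\ne j'}\big|\log|b_j/b_{j'}|\big|\Big\}.$$
The value $\Delta=0$ is allowed.

*Assumption 3.* The initial parameters are independent, $w_i(0)$ is uniform on $\mathbb S^{d-1}$, and $a_i(0)\sim\mathcal N(0,s^2)$ for some $s>0$.

**The optimization technique.** Let $z_i=a_iw_i$. Since $\sigma$ is odd, the $i$-th unit equals $|z_i|\varphi(z_i/|z_i|)$. We may thus take $a_i=|z_i|$ and $w_i=z_i/|z_i|$. The derivative of a unit with respect to $z_i$ is $J(w_i)$, where
$$
J(w)u=\sigma'(w\cdot X)(u\cdot X)+(w\cdot u)\big(\sigma(w\cdot X)-(w\cdot X)\sigma'(w\cdot X)\big). \tag{2}
$$
Put $\mathbf Ju=\sum_iJ(w_i)u_i$. The Fisher matrix of the regression model with unit Gaussian noise is the Gauss–Newton matrix $\mathbf J^*\mathbf J$ [11]. We have $\nabla_zL=\mathbf J^*(f-f_*)$ and $f=\mathbf Jz$. Hence
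$$
-(\mathbf J^*\mathbf J)^{-1}\nabla_zL=u(w)-z,\qquad u(w):=(\mathbf J^*\mathbf J)^{-1}\mathbf J^*f_* .
$$
The vector $u(w)$ depends only on the directions $w=(w_1,\dots,w_p)$. The *natural gradient flow* and *natural gradient descent* with stepsize $h$ are
$$
\dot z=u(w)-z\qquad\text{and}\qquad z(t+1)=z(t)+h\big(u(w(t))-z(t)\big). \tag{3}
$$
The flow is invariant under changes of coordinates, so it is also the natural gradient flow in $(a,w)$.

Let $\beta_t=e^{-t}$ for the flow and $\beta_t=(1-h)^t$ for the descent. Define
$$
y=\frac{p}{s}\,\frac{z}{\beta_t},\qquad \tau=\frac ps\Big(\frac1{\beta_t}-1\Big).
$$
For the descent, interpolate $y$ linearly in $\tau$. With a prime denoting $d/d\tau$, both methods become
$$
y'(\tau)=u(w(\hat\tau)),\qquad w_i=y_i/|y_i|. \tag{4}
$$
Here $\hat\tau=\tau$ for the flow, and $\hat\tau$ is the last grid point not exceeding $\tau$ for the descent. The grid spacing is $\frac h{1-h}(p/s+\hat\tau)$. If $h\le\min\{s,1\}p^{-3}$, it follows that
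$$
0\le\tau-\hat\tau\le2p^{-2}+2p^{-3}\tau. \tag{5}
$$

### 2.2 Statement of main results

**Main result 1: Natural gradient learning has no plateau.**

**Theorem 2.1.** *Under Assumptions 1–3, there are constants $C$ and $C_0\ge2C$, depending only on $\sigma$, with the following property. Let $p\ge3$, $\delta\in(0,1/2]$ and $Q=r\kappa\delta^{-1}\log p$. Suppose that*
$$
Q^{C_0}\min\{\Delta^{-8},\,d^{4/5}\}\le p\le Q^{-C_0}d. \tag{6}
$$
*Run the flow in (3), or the descent with $0<h\le\min\{s,1\}p^{-3}$. With probability at least $1-\delta$, the Fisher matrix remains invertible and the following hold for all $t\ge0$.*

1) *The network follows the segment from $f_0$ to $f_*$:*
$$
\big\|f_t-f_*-\beta_t(f_0-f_*)\big\|\le\frac{Q^C}{p}\,\beta_t\,\|f_0-f_*\|.
$$
*In particular, $(1-Q^C/p)^2\le L(t)/(\beta_t^2L(0))\le(1+Q^C/p)^2$.*

2) *There are distinct indices $i(1),\dots,i(r)$, independent of $t$, such that*
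$$|z_{i(j)}(t)-(1-\beta_t)b_jv_j|\le Q^C\beta_t\,s/\sqrt p .$$

3) *Every other neuron satisfies $|z_i(t)-\beta_tz_i(0)|\le p^{-1/4}\beta_t|z_i(0)|$.*

4) *The initial tangent space $\mathcal T_0=\operatorname{range}\mathbf J(w(0))$ satisfies*
$$\operatorname{dist}(f_*,\mathcal T_0)^2\ge\|\widetilde f_*\|^2-Q^C/p.$$

*Remark.* There is no condition on $s$, so both common scalings $s=1/p$ and $s=p^{-1/2}$ are included. The error in part 1 is relative and uniform in time. It excludes a plateau at any level of the loss, as well as a final slowdown caused by the $p-r$ redundant units.

**Main result 2: Ordinary gradient flow stalls.** Consider $\dot a_i=-\partial_{a_i}L$ and $\dot w_i=-\nabla_{w_i}L$, with the gradient taken on the sphere.

**Theorem 2.2.** *Under Assumptions 1–3, fix $\sigma$ and $b_1,\dots,b_r$, and let $s=p^{-1/2}$. Suppose that $p\to\infty$ and $p\log p/d\to0$. There is $c>0$ such that ordinary gradient flow satisfies $-\dot L(0)\ge cL(0)$ with probability tending to one. Moreover, for every fixed $t_0$,*
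$$
\sup_{t\le t_0}|\langle f_t,\widetilde f_*\rangle|\to0\quad\text{in probability},
$$
*and hence $L(t_0)\ge\frac12\|\widetilde f_*\|^2-o_{\mathbb P}(1)$.*

Thus the time needed to cross a fixed level of the loss, multiplied by the initial decay rate, diverges. This product is unchanged by rescaling the learning rate, and it stays bounded in Theorem 2.1.

### 2.3 Sketch of proof

**A Riccati equation for each pair.** While the overlap $m=w_i\cdot v_j$ is small and teacher $j$ is unclaimed, it approximately obeys $|y_i|\,m'=b_j(1/p+\gamma m^2)$ for a constant $\gamma>0$. This equation blows up at an explicit time $T_{ij}$. The random initialization separates the competing blow-up times.

**Screening.** Once one neuron points at $v_j$, the tangent space nearly contains $\varphi(v_j)$. The pull of $v_j$ on all other neurons then switches off. This happens as soon as the direction is right, long before the output weight has grown.

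**An integrable remainder.** All teachers are claimed by the time $\tau=\widetilde O(\sqrt p)$. Afterwards, the distance from $f_*$ to the tangent space is $\widetilde O(\tau^{-2})$. Its integral is finite, which gives a bound for all time.

## 3 Global analysis and proof of Theorem 2.1

By changing the signs of $(b_j,v_j)$, we assume $b_j>0$. Put $\psi(\rho)=\sum_{n\ge3}c_n\rho^n$. Multiplying $\sigma$ by a constant does not change (3), so we normalize $\psi'(1)=1$. Define
$$
\gamma=3c_3,\quad \eta=p^{-1/2},\quad \omega=\sqrt{p/d},\quad \Gamma=\max\{\Delta,\omega\},\quad \lambda=Q^{C_1}\frac\eta\Gamma,\quad \epsilon=\omega^2+\frac{\lambda^3}{\eta^2}+\sqrt\eta .
$$
We choose $C_1$ large first, and then $C_0$.

In this section and in Appendix A, $C$ depends only on $\sigma$, and not on $C_1$ or $C_0$. Both $Y\lesssim Y'$ and $Y=O(Y')$ mean $|Y|\le Q^CY'$. We write $Y\ll Y'$ when $Y'/Y$ exceeds any prescribed power of $Q$ once $C_0$ is large enough.

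Condition (6) gives $\omega\ll1$ and $\eta\ll\Gamma^4$, because $\eta/\omega^4=d^2/p^{5/2}$. Consequently,
$$
d^{-1/2}=\omega\eta\ll\eta\le\lambda\ll\eta^{3/4},\qquad \lambda^2/\eta\le\epsilon\ll\Gamma\le1. \tag{7}
$$

### 3.1 Key intermediate steps for Theorem 2.1

Write $y_i(0)=\alpha_iw_i^0$ with $\alpha_i=p|a_i(0)|/s$. The $w_i^0$ are uniform on the sphere and independent of the $\alpha_i$. Define
$$
T_{ij}=\frac{\alpha_i}{\sqrt\gamma\,\eta\,b_j}\Big(\frac\pi2-\frac{\sqrt\gamma}{\eta}\,w_i^0\cdot v_j\Big). \tag{8}
$$
Select the smallest entry of this $p\times r$ array, delete its row and column, and repeat until no column remains. Relabel the neurons so that the selected pairs are $(j,j)$ for $j\le r$. Set
$$T_j=T_{jj}\ \ (j\le r),\qquad T_i=\infty\ \ (i>r),\qquad \tau_1=2\max_{j\le r}T_j.$$
The index $j$ always lies in $\{1,\dots,r\}$.

We work on the event of Lemma 3.4. That lemma gives $\alpha_i\gtrsim1$ and $1/\eta\lesssim T_j\le\tau_1\lesssim1/\eta$. It also gives a separation parameter $\Gamma_0\le 1$ with $\Gamma_0\gtrsim\Gamma$.

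Define $\zeta_i>0$ and unit vectors $\xi_i$ by
$$
\zeta_i\xi_i=\begin{cases}y_i-(y_i\cdot v_i)v_i,&i\le r,\\ y_i,&i>r.\end{cases}
$$
Put
$$
\theta_i=\frac{\zeta_i}{|y_i|},\qquad x_{ij}=\frac{y_i\cdot v_j}{\zeta_i},\qquad m_{ij}=w_i\cdot v_j=\theta_ix_{ij}.
$$
We abbreviate $x_j=x_{jj}$ and $m_j=m_{jj}$. Then $w_j=m_jv_j+\theta_j\xi_j$ and $\theta_j^2=1-m_j^2=(1+x_j^2)^{-1}$. The quantity
$$\Xi=\sum_jm_j^2\theta_j$$
is small unless a selected neuron is in transit.

Let $\mathcal R$ be the closed region in which
$$
\sum_i|\xi_i-w_i^0|^2\le\lambda^2,\qquad \zeta_i\ge\alpha_i/2\ \ (i\le p),\qquad x_j\ge-\lambda\ \ (j\le r).
$$
By (7) and Lemma 3.4, $y(0)$ satisfies these inequalities strictly. By Lemma 3.6, the Fisher matrix is invertible and $u$ is bounded on $\mathcal R$. The solution of (4) therefore exists up to and beyond its exit time $\tau_*$ from $\mathcal R$, if this time is finite. Let $I=[0,\min\{\tau_1,\tau_*\}]$.

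**Stage 1:** Neuron $j$ drifts slowly, and then turns quickly to $v_j$ near time $T_j$.

**Stage 2:** Every competing overlap stops accelerating before it can blow up.

**Stage 3:** After time $\tau_1$, the velocity converges to $\hat u=(b_1v_1,\dots,b_rv_r,0,\dots,0)$ at an integrable rate.

**Theorem 3.1.** *On $I$ we have $\zeta_i\ge(1-O(\epsilon))\alpha_i$ for all $i$, and $\zeta_j\lesssim1$ and $x_j\ge-\eta$ for all $j$. Moreover, $\int_I\Xi\lesssim1$. If $\tau\in I$ and $\tau\ge(1+\Gamma_0/2)T_j$, then $x_j\ge\eta^{-1/2}$ and $x_j'\gtrsim1$.*

**Theorem 3.2.** *On $I$ we have $\sum_i|\xi_i-w_i^0|^2\lesssim\eta^2/\Gamma^2$. If $C_1$ is large enough, then $\tau_*>\tau_1$.*

**Theorem 3.3.** *If $C_1$ is large enough, then $\tau_*=\infty$. For all $\tau\ge\tau_1$,*
$$\|y'-\hat u\|_2+\|f_*-\mathbf J\hat u\|\lesssim\tau^{-2}.$$

**Proof of Theorem 2.1.** Let $F(\tau)=\sum_i|y_i|\varphi(w_i)$, so that $F'=\mathbf Jy'$. Lemma 3.5 gives $\|\mathbf J\|\le C\sqrt p$.

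The function $\mathbf Ju(w)$ is an orthogonal projection of $f_*$. Together with (11) below, this gives $\|F'-f_*\|\lesssim1$ on $[0,\tau_1]$. For $\tau\ge\tau_1$, Theorem 3.3 gives $\|F'-f_*\|\lesssim\sqrt p\,\tau^{-2}$. Integrating, we get
$$
\sup_{\tau\ge0}\|F(\tau)-F(0)-\tau f_*\|\lesssim\sqrt p .
$$
Since $f_t=(s/p)\beta_tF(\tau)$ and $(s/p)\beta_t\tau=1-\beta_t$, this reads
$$
\|f_t-f_*-\beta_t(f_0-f_*)\|\lesssim\beta_t\,s/\sqrt p .
$$
The Gram matrix of the functions $\widetilde\varphi(w_i^0)$ and $\widetilde\varphi(v_j)$ has diagonal entries $\psi(1)$. Its absolute off-diagonal row sums are $O(pd^{-3/2})\ll1$. Hence
$$\|f_0-f_*\|^2\ge\tfrac12\psi(1)\sum_ia_i(0)^2\ge\tfrac14\psi(1)s^2p,$$
which proves part 1.

The same integration gives $|y_j-\tau b_jv_j|\lesssim\sqrt p$, which is part 2. For $i>r$, Lemma 3.7, (11) and Theorem 3.3 give
$$|y_i(\tau)-y_i(0)|\lesssim\lambda^2/\eta+\eta\ll\sqrt\eta .$$
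Since $\alpha_i\gtrsim1$, this proves part 3.

Finally, let $\widetilde{\mathbf J}u$ be the nonlinear part of $\mathbf Ju$. At time zero, Lemmas 3.5 and 3.6 give $\widetilde{\mathbf J}^*\widetilde{\mathbf J}\succeq\psi(1)/2$ and $\|\widetilde{\mathbf J}^*\widetilde f_*\|_2^2\lesssim p/d^2\le1/p$. The projection of $\widetilde f_*$ onto the range of $\widetilde{\mathbf J}$ thus has squared norm $O(1/p)$. Since $\|f_*-\mathbf Ju\|\ge\|\widetilde f_*-\widetilde{\mathbf J}u\|$ for every $u$, part 4 follows. ∎

### 3.2 Random initialization and the greedy matching

**Lemma 3.4.** *There is $\Gamma_0=Q^{-C}\Gamma$ such that the following hold with probability at least $1-\delta$.*

1) *$|w_i^0\cdot w_l^0|\lesssim d^{-1/2}$ for $i\ne l$, and $|w_i^0\cdot v_j|\lesssim d^{-1/2}$. Also $\|[w_1^0,\dots,w_p^0]\|\le2$.*
2) *$\sum_i\alpha_i^{-2}\lesssim1$ and $\sum_ia_i(0)^2\ge s^2p/2$.*
3) *$\alpha_j\lesssim1$ and $1/\eta\lesssim T_j\lesssim1/\eta$ for $j\le r$.*
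4) *$T_{ij}\ge(1+\Gamma_0)\min\{T_i,T_j\}$ whenever $i\ne j$.*

### 3.3 Geometry of the Fisher metric

Put $\chi(\rho)=\psi(\rho)-\rho\psi'(\rho)$ and $B(m)=\psi(m)/\psi(1)-m\psi'(m)$.

**Lemma 3.5.** *Let $w,v$ be unit vectors and $m=w\cdot v$.*

1) *We have $\varphi(v)=J(v)v$ and $J(w)^*J(v)=c_1I_d+K(w,v)$, where the nonlinear parts contribute*
$$
K(w,v)=\psi'(m)I_d+\chi(m)\,wv^\top+\psi''(m)(v-mw)(w-mv)^\top. \tag{9}
$$
*In particular, $K(w,v)v=\psi'(m)v+\chi(m)w$ and $K(w,w)=I_d-(1-\psi(1))ww^\top$. Moreover,*
$$U(w,v):=K(w,w)^{-1}K(w,v)v=\psi'(m)v+B(m)w.$$

2) *We have $B\ge0$ on $[0,1]$. On $[-1,1]$,*
$$
\gamma m^2\le\psi'(m)\le\min\{m^2,\gamma m^2+m^4\},\qquad 1-\psi'(m)\le C(1-m^2),
$$
$$
|\psi''(m)|\le C|m|,\qquad|\chi(m)|\le C|m|^3,\qquad|B(m)|\le C|m|^3(1-m^2).
$$

3) *$\|J(w)\|\le C$, $\|J(w)-J(v)\|\le C|w-v|$, and $\|\varphi(v)-J(w)v\|\le C|w-v|^2$.*

Let $\mathbf 1e=(e,\dots,e)$ for $e\in\mathbb R^d$. Let $D$ and $\mathcal K$ be the diagonal and off-diagonal parts of the block matrix $(K(w_i,w_l))_{i,l}$. Then
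$$\mathbf J^*\mathbf J=c_1\mathbf 1\mathbf 1^\top+D+\mathcal K.$$
For $i\ne l$, let $o_{il}$ be the largest absolute inner product between a vector in $\{w_i,\xi_i,v_i\}$ and a vector in $\{w_l,\xi_l,v_l\}$. Here $v_i$ is omitted when $i>r$.

**Lemma 3.6.** *The following hold on $\mathcal R$.*

1) *$o_{il}\lesssim d^{-1/2}+E_{il}$ for numbers $E_{il}\ge0$ with $\sum_{i\ne l}E_{il}^2\lesssim\lambda^2$. In particular,*
$$o_{il}\lesssim\lambda,\qquad\sum_{l\ne i}o_{il}^2\lesssim\omega^2+\lambda^2. \tag{10}$$

2) *$\mathcal K$ has norm at most $\psi(1)/2$, and $(D+\mathcal K)^{-1}$ has norm at most $2/\psi(1)$, with respect to each of $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$. Moreover, $\mathbf J^*\mathbf J\succeq D+\mathcal K\succeq\psi(1)/2$.*

3) *$\|u(w)\|_2\lesssim1$. For the directions $w,\bar w$ of two points of $\mathcal R$, $\|u(w)-u(\bar w)\|_2\lesssim\sqrt p\,\|w-\bar w\|_2$.*

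On $I$ we have $\|y'\|_2\lesssim1$ and $|y_i|\gtrsim1$. By (5), $\|w(\tau)-w(\hat\tau)\|_2\lesssim\eta^4$. Part 3 then bounds the discretization error:
$$
\|y'(\tau)-u(w(\tau))\|_2\lesssim\eta^3\qquad(\tau\in I). \tag{11}
$$

### 3.4 Technical lemma

The next lemma contains both the Riccati drift and the screening. Define
$$
g_j=1-\psi'(m_j),\qquad V_{ij}=b_j\,g_j\big(\eta^2+\psi'(m_{ij})\big),\qquad \mathcal E=\omega^2\eta^2+\lambda^3+\lambda^2\Xi .
$$
The factor $g_j\in[0,1]$ falls from about $1$ to $0$ as neuron $j$ turns to $v_j$.

**Lemma 3.7.** *On $\mathcal R$, write $u_i(w)=1_{\{i\le r\}}b_iU(w_i,v_i)+\tilde u_i$. Then*

1) *$|\tilde u_i|\lesssim\lambda^2$, and also $|\tilde u_i|\lesssim\sum_{j\ne i}V_{ij}+\eta^2+\lambda^2\Xi$;*
2) *$v_j\cdot\tilde u_i=V_{ij}+O(\mathcal E)$ for $i\ne j$;*
3) *$v_j\cdot\tilde u_j=b_j\eta^2+O(\mathcal E+\lambda^2|m_j|)$.*

On $I$, we absorb the error (11) into $\tilde u$. The three estimates remain valid, since $\eta^3\le\lambda^3\le\eta^2$. Differentiating the definitions of $\zeta_i$, $x_{ij}$ and $\xi_i$ gives
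$$
\begin{aligned}
\zeta_i'&=1_{\{i\le r\}}\,b_iB(m_i)\theta_i+\xi_i\cdot\tilde u_i,\\
\zeta_i\,x_{ij}'&=1_{\{i=j\}}\,b_j\psi'(m_j)+v_j\cdot\tilde u_i-x_{ij}\,\xi_i\cdot\tilde u_i,\\
\zeta_i\,|\xi_i'|&\le|\tilde u_i|.
\end{aligned} \tag{12}
$$
The term $B(m_i)w_i$ is parallel to $y_i$, so it does not appear in the last two lines.

### 3.5 Proofs of Theorem 3.1–Theorem 3.3

We integrate the Riccati equation with the function
$$
\vartheta(x)=\arctan\frac{\sqrt\gamma\,x}{\eta},\qquad \frac{d\vartheta}{dx}=\frac{\sqrt\gamma\,\eta}{\eta^2+\gamma x^2}\le\min\Big\{\frac{\sqrt\gamma}\eta,\frac1{2|x|}\Big\}.
$$
Lemma 3.4 gives $\theta_i(0)=1+O(1/d)$. Therefore
$$
\vartheta(x_{ij}(0))=\frac{\sqrt\gamma}\eta\,w_i^0\cdot v_j+O(\omega^2)=O(\omega). \tag{13}
$$

**Proof of Theorem 3.1.** All times below belong to $I$. For $i>r$, (12) gives $|\zeta_i-\alpha_i|\lesssim\lambda^2/\eta\le\epsilon$. Now fix $j\le r$, and let $S_j$ be the first time at which $x_j=\sqrt\eta$, with $S_j=\infty$ if there is none.

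*Before $S_j$.* Here $|m_j|\le|x_j|\le\sqrt\eta$, so $|\zeta_j'|\lesssim\eta^{3/2}+\lambda^2$. Hence $\zeta_j=(1+O(\epsilon))\alpha_j$. This period contributes at most $\eta\tau_1\lesssim1$ to $\int m_j^2\theta_j$.

*After $S_j$.* Since $\|y'\|_2\lesssim1$ and $\zeta_j\gtrsim1$, we have $x_j\lesssim1/\eta$. Whenever $x_j\ge\sqrt\eta$, the relation $\lambda^2\ll\eta$ gives
$$(1+x_j)|\tilde u_j|\ll\min\{x_j^2,1\}\lesssim b_j\psi'(m_j).$$
By (12),
$$
\zeta_jx_j'\ge\tfrac12b_j\psi'(m_j)>0. \tag{14}
$$
Thus $x_j$ increases after $S_j$.

Since $B(m_j)\ge0$, the lower bound $\zeta_j\ge(1-O(\epsilon))\alpha_j$ persists. For the upper bound, (12), (14) and Lemma 3.5(2) give
$$
(\log\zeta_j)'\le C\theta_j^3x_j'+O(\lambda^2).
$$
We have $\int_0^\infty(1+x^2)^{-3/2}dx=1$ and $\lambda^2\tau_1\ll1$. Hence $\zeta_j\le C\alpha_j\lesssim1$, and (14) becomes $x_j'\gtrsim m_j^2$.

This has two consequences. First, the contribution of this period to $\int m_j^2\theta_j$ is
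$$\lesssim\int\theta_jx_j'\,d\tau\le\operatorname{arcsinh}(\max x_j)\lesssim1,$$
because $\log p\le Q$. Summing over $j$ gives
$$
\int_I\Xi\lesssim1,\qquad\int_I\mathcal E\lesssim\epsilon\eta. \tag{15}
$$
Second, since $m_j^{-2}=1+x_j^{-2}$, the time spent with $\sqrt\eta\le x_j\le\eta^{-1/2}$ is $O(\eta^{-1/2})=O(\epsilon/\eta)$.

*The time $S_j$.* Before $S_j$, Lemma 3.7(3) and (12) give
$$
\zeta_jx_j'=b_j(\eta^2+\gamma x_j^2)(1+O(\eta))+O(\mathcal E+\lambda^2|x_j|).
$$
Multiply by $\zeta_j^{-1}\,d\vartheta/dx$ and integrate. Using (8), (13) and (15), we obtain
$$
\vartheta(x_j(\tau))=\vartheta(x_j(0))+\frac{\sqrt\gamma\,\eta b_j}{\alpha_j}\,\tau+O(\epsilon)=\frac\pi2+\frac{\sqrt\gamma\,\eta b_j}{\alpha_j}(\tau-T_j)+O(\epsilon).
$$
The first equality gives $\vartheta(x_j)\ge-O(\omega+\epsilon)$, and so $x_j\ge-\eta$. Since $\vartheta<\pi/2$, the second shows that every $\tau\le S_j$ in $I$ satisfies $\tau\le T_j+O(\epsilon/\eta)$.

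Finally, $\epsilon/\eta\ll\Gamma_0T_j$. For $\tau\ge(1+\Gamma_0/2)T_j$ we therefore have $x_j\ge\eta^{-1/2}$, and then $x_j'\gtrsim m_j^2\ge1/2$. ∎

**Proof of Theorem 3.2.** Fix $i\ne j$. Then $|x_{ij}|=|\xi_i\cdot v_j|\lesssim\lambda$. Lemma 3.7 and (12) give
$$
\zeta_ix_{ij}'=V_{ij}+O(\mathcal E),\qquad 0\le V_{ij}\le b_j(\eta^2+\gamma x_{ij}^2)(1+O(\lambda^2)). \tag{16}
$$
Let $T^\circ=(1+\Gamma_0/2)\min\{T_i,T_j\}$. Lemma 3.4(4) gives $T^\circ\le(1-\Gamma_0/4)T_{ij}$.

Suppose first that $\tau\in I$ and $\tau\le T^\circ$. Write $\vartheta_\tau=\vartheta(x_{ij}(\tau))$. By (15), (16) and the lower bound on $\zeta_i$,
$$
\vartheta_\tau-\vartheta_0\le\frac{\sqrt\gamma\,\eta b_j\tau+O(\epsilon)}{\alpha_i}.
$$
The right-hand side is $O(1/\alpha_i)$. By (8) and (13), the same inequality also gives
$$\vartheta_\tau\le\pi/2-\Gamma_0/4+O(\epsilon)\le\pi/2-\Gamma_0/8.$$
If $\vartheta_\tau\ge\vartheta_0$, it follows that
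$$
x_{ij}(\tau)-x_{ij}(0)=\frac\eta{\sqrt\gamma}\,\frac{\sin(\vartheta_\tau-\vartheta_0)}{\cos\vartheta_\tau\cos\vartheta_0}\lesssim\frac{\eta}{\Gamma\alpha_i}.
$$
Otherwise the left-hand side is negative.

Suppose next that $\tau\ge T^\circ$. By Theorem 3.1, either $\theta_j^2\le\eta$, in which case $g_j\lesssim\eta$, or $\theta_i^2\le\eta$, in which case $\psi'(m_{ij})\lesssim\eta\lambda^2$. In both cases $V_{ij}\lesssim\eta^2+\eta\lambda^2\lesssim\eta^2$.

Integrate (16) up to $T^\circ$, and use the last bound after $T^\circ$. This gives
$$
\int_I\frac{V_{ij}}{\zeta_i}\lesssim\frac{\eta}{\Gamma\alpha_i}.
$$
By (12), (15) and Lemma 3.7(1),
$$|\xi_i(\tau)-\xi_i(0)|\lesssim\frac{\eta/\Gamma+\eta+\lambda^2}{\alpha_i}\lesssim\frac{\eta}{\Gamma\alpha_i}.$$
Since $\sum_i\alpha_i^{-2}\lesssim1$ and $\sum_i|\xi_i(0)-w_i^0|^2\lesssim1/d$, the first claim follows.

The implicit exponent does not depend on $C_1$. For large $C_1$, the sum in the claim is therefore at most $\lambda^2/4$. Together with Theorem 3.1, this shows that all inequalities defining $\mathcal R$ are strict on $I$. Hence $\tau_*>\tau_1$. ∎

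**Proof of Theorem 3.3.** By Theorem 3.1, $x_j'\gtrsim1$ and $x_j>0$ on $[0.75\tau_1,\tau_1]$. Thus $y_j\cdot v_j=\zeta_jx_j\gtrsim\tau$ and $\zeta_j\lesssim1$ on $[0.9\tau_1,\tau_1]$. For $\tau\ge\tau_1$, put
$$N(\tau)=\int_{\tau_1}^\tau\|y'-\hat u\|_2 .$$
Consider the maximal interval starting at $\tau_1$ on which $y\in\mathcal R$ and $N\le1$. Since $\tau_1\gg1$, on this interval
$$
y_j\cdot v_j\ge y_j(\tau_1)\cdot v_j+b_j(\tau-\tau_1)-1\gtrsim\tau,\qquad\zeta_j\le\zeta_j(\tau_1)+1\lesssim1.
$$
So $|w_j-v_j|\lesssim1/\tau$ from time $0.9\tau_1$ to the end of the interval. Lemma 3.5(3) gives $\|f_*-\mathbf J\hat u\|\lesssim\tau^{-2}$.

The function $\mathbf J(u-\hat u)$ is an orthogonal projection of $f_*-\mathbf J\hat u$. Lemma 3.6(2) therefore gives $\|u(w)-\hat u\|_2\lesssim\tau^{-2}$. By (5), $\hat\tau\ge0.9\tau$. Hence
$$\|y'-\hat u\|_2\lesssim\tau^{-2},\qquad N\lesssim1/\tau_1\lesssim\eta.$$

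Motion along $\hat u$ does not change the vectors $\zeta_i\xi_i$. After $\tau_1$, they thus move by at most $N$ in $\|\cdot\|_2$. Since $\zeta_i\gtrsim1$, each $\zeta_i$ changes by a factor $1+O(\eta)$, and $(\xi_i)_i$ moves by $O(\eta)$ in $\|\cdot\|_2$. Also $x_j>0$.

For large $C_1$, the inequality $N\le1$ and those defining $\mathcal R$ remain strict. The interval is therefore unbounded. ∎

## 4 Proof of Theorem 2.2

Let $\Psi(\rho)=\sum_nc_n\rho^n$ and
$$R(w)=\sum_jb_j\Psi(w\cdot v_j)-\sum_la_l\Psi(w\cdot w_l).$$
On the sphere, $R(w)=\langle f_*-f,\varphi(w)\rangle$. The flow is
$$
\dot a_i=R(w_i),\qquad\dot w_i=a_i(I_d-w_iw_i^\top)\nabla R(w_i).
$$

**The initial rate.** The cross terms in $\|f_0\|^2$, and the quantity $\langle f_0,f_*\rangle$, have mean zero and variance at most a constant times $1/d$. Therefore, in probability,
$$|a(0)|\to1,\qquad\|f_0\|^2\to\Psi(1),\qquad L(0)\to\tfrac12\Psi(1)(1+|b|^2).$$
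At time zero, $a\cdot\dot a=\langle f_*-f_0,f_0\rangle\to-\Psi(1)$. Hence $-\dot L(0)\ge|\dot a|^2\ge\Psi(1)^2-o_{\mathbb P}(1)$, which proves the first claim.

**The stall.** We work on the event that $|a(0)|$ and $L(0)$ are at most twice their limits. Below, $M$ denotes constants depending only on $\sigma$, $b$ and $t_0$. The energy identity gives
$$
|a(t)-a(0)|^2+\sum_i|w_i(t)-w_i(0)|^2\le tL(0). \tag{17}
$$
Thus $|a|\le M$ and $\|f_*-f\|\le M$ on $[0,t_0]$.

On the sphere, the tangential part of $\nabla R$ is bounded by $M$, by Lemma 3.5(3). Its radial part is
$$w\cdot\nabla R(w)=\Big\langle f_*-f,\ \sum_nn\sigma_nH_n(w\cdot X)\Big\rangle,$$
which is bounded by $M$ because $\sum_nn^2c_n<\infty$.

Fix $i$, let $e=w_i(0)$, and put
$$
Y_i=\Big(\sum_{l\ne i}(w_l\cdot e)^2\Big)^{1/2},\qquad Z_i=|a_i|+|w_i-e|+Y_i+\sum_j|v_j\cdot e| .
$$
We have $|\Psi(\rho)|\le M|\rho|$ and $|\Psi'|\le M$. By Cauchy–Schwarz, $|R(e)|$ and $|e\cdot\nabla R(w)|$ are at most $MZ_i$ for every unit vector $w$. Consequently,
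$$
|\dot a_i|+|\dot w_i|\le MZ_i,\qquad|e\cdot\dot w_l|\le M|a_l|\,\big(Z_i+|w_l\cdot e|\big).
$$
It follows that $\dot Z_i\le MZ_i$ almost everywhere, so $Z_i(t)\le MZ_i(0)$ on $[0,t_0]$.

Gaussian and spherical tail bounds give $\max_iZ_i(0)\to0$ in probability, because $p\log p/d\to0$. Hence $\max_{i,j}|w_i\cdot v_j|\to0$ uniformly on $[0,t_0]$. By (17), $\sum_{i,j}(w_i\cdot v_j)^2\le M$ with probability tending to one. Therefore
$$
|\langle f,\widetilde f_*\rangle|\le M\sum_{i,j}|a_i|\,|w_i\cdot v_j|^3\le M\max_{i,j}(w_i\cdot v_j)^2\to0 .
$$
The bound on the loss follows from $2L\ge\langle f_*-f,\widetilde f_*\rangle^2/\|\widetilde f_*\|^2$. ∎

## 5 Conclusion and future work

In the model (1), randomly initialized natural gradient learning follows the ideal exponential learning curve for all time and recovers every teacher unit. Ordinary gradient flow stalls in the same model. This establishes Amari's conjecture for orthonormal sigmoidal teachers and students of width (6).

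The result concerns the shape of the population learning curve, under the exact Fisher matrix and a small stepsize. It does not assert an advantage in sample complexity or arithmetic cost. We have not optimized the exponents in (6) or the stepsize bound. Correlated teachers, students of width exactly $r$, unnormalized hidden weights and activations with a quadratic Hermite component are not covered. It would also be useful to know how much damping of the Fisher matrix the mechanism tolerates, since damping in the coordinates $(a,w)$ acts most strongly on the neurons with the smallest output weights.

## Appendix A Proofs

### A.1 Proof of Lemma 3.4

Put $\delta'=\delta/10$.

*Directions.* For a fixed unit vector $e$, the variable $w_i^0\cdot e$ has density at most $\sqrt d$, and $\mathbb P(|w_i^0\cdot e|>t)\le2\exp(-dt^2/2)$. A standard Gaussian $d\times p$ matrix has norm at most $\sqrt d+\sqrt p+t$, except with probability $2\exp(-t^2/2)$ [16, Corollary 5.35]. All its columns have norm at least $0.9\sqrt d$, except with probability $p\exp(-d/C)$. Taking $t=0.1\sqrt d$ in the matrix bound and using a union bound for the overlaps, we obtain part 1 except with probability $\delta'$. On this event, the parenthesis in (8) is $\pi/2+O(\omega)\in[1,2]$.

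*Amplitudes.* The density of $\alpha_i$ is at most $1/p$ everywhere and at least $1/(3p)$ on $[0,p]$. Thus
$$\mathbb P(\min_i\alpha_i<\delta')\le\delta',\qquad\mathbb E\sum_i\alpha_i^{-2}1_{\{\alpha_i\ge\delta'\}}\le1/\delta'.$$
By Markov's inequality, $\sum_i\alpha_i^{-2}\le\delta'^{-2}$ except with probability $2\delta'$. By Chebyshev's inequality, the second bound in part 2 fails with probability at most $8/p\le\delta'$.

Let $A=12r/\delta'\le p$. The number of $i$ with $\alpha_i\le A$ is binomial with mean at least $4r/\delta'$. It is at least $r$ except with probability $\delta'$. One of these rows is available at each greedy step, so
$$T_j\le\frac{2A\kappa}{\sqrt\gamma\,\eta}.$$
Since $T_{ij}\ge\alpha_i/(\sqrt\gamma\,\eta)$, part 3 follows. Also, rows with $\alpha_i>A':=4A\kappa$ have $T_{ij}\ge2\max_{j'}T_{j'}$.

*Separation.* Call two entries *close* if the logarithm of their ratio is at most $\Gamma_0$ in absolute value. We show that, among rows with $\alpha_i\le A'$, no two entries in a common row or column are close.

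Consider $T_{ij}$ and $T_{i'j}$ with $i\ne i'$. Condition on the directions and on $\alpha_{i'}\le A'$. Closeness confines $\alpha_i$ to an interval of length $C\Gamma_0A'$. The union over $i,i',j$ has probability at most
$$p^2r\cdot\frac{A'}p\cdot\frac{C\Gamma_0A'}p=CrA'^2\Gamma_0.$$

Next consider $T_{ij}$ and $T_{ij'}$ with $j\ne j'$. We have
$$\log(T_{ij}/T_{ij'})=\log(b_{j'}/b_j)+O(\omega).$$
If $\Delta\ge Q^C\omega$ for a suitable $C$, its absolute value is at least $\Gamma/2$. Otherwise $\Gamma\lesssim\omega$. Closeness then confines $w_i^0\cdot(b_{j'}v_j-b_jv_{j'})$ to a fixed interval of length $C\Gamma_0\eta\max\{b_j,b_{j'}\}$. This has probability at most $C\Gamma_0\eta\sqrt d=C\Gamma_0/\omega$. Since $\alpha_i$ is independent of $w_i^0$, the union over $i,j,j'$ has probability at most $Cr^2A'\Gamma_0/\omega$.

For $\Gamma_0=Q^{-C}\Gamma$ with $C$ large, both union bounds are at most $\delta'$.

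Finally, let $i\ne j$ after relabeling. The selected entries are nondecreasing. At the first step that deletes row $i$ or column $j$, the selected entry is therefore $\min\{T_i,T_j\}$. The entry $T_{ij}$ was still available at that step, and shares a row or column with the selected entry. Either $\alpha_i>A'$ or the two entries are not close. Both cases give part 4. ∎

### A.2 Proof of Lemma 3.5

The linear part of $|y|\varphi(y/|y|)$ is $\sigma_1\,y\cdot X$, which contributes $c_1I_d$. By Hermite orthogonality, the nonlinear parts at $y$ and $\bar y$ have inner product $|y||\bar y|\psi(m)$, where $m$ is the cosine of their angle. Its gradient in $y$ is
$$\psi'(m)\bar y+|\bar y|\chi(m)\,y/|y|.$$
Differentiating in $\bar y$ and using $\chi'(m)=-m\psi''(m)$ gives (9). The other identities in part 1 follow by substitution.

Since $\sigma''$ is bounded, $\sum_nn^2c_n<\infty$. Only odd $n\ge3$ occur in $\psi$, and $\sum_{n\ge3}nc_n=1$. The bounds on $\psi'$, $\psi''$ and $\chi$ follow term by term. The function $B$ is Lipschitz, vanishes at $\pm1$, and is at most $C|m|^3$ in absolute value. This gives the bound on $|B|$.

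Let $\mathsf n$ be a random integer with $\mathbb P(\mathsf n=n)=c_n/\psi(1)$ for $n\ge3$. Then
$$B(m)=\mathbb E\,m^{\mathsf n}-\frac{\mathbb E[\mathsf n\,m^{\mathsf n}]}{\mathbb E\,\mathsf n}.$$
For $m\in[0,1]$, the map $n\mapsto m^n$ is nonincreasing. Chebyshev's association inequality gives $B(m)\ge0$.

The first two bounds in part 3 follow from (2), the bounds on $\sigma'$ and $\sigma''$, and Gaussian moment estimates. For the last, write
$$
J(w)v=\sigma(w\cdot X)+\sigma'(w\cdot X)\,(v-w)\cdot X-(1-m)\big(\sigma(w\cdot X)-(w\cdot X)\sigma'(w\cdot X)\big).
$$
Taylor's theorem and $1-m=|v-w|^2/2$ finish the proof. ∎

### A.3 Proof of Lemma 3.6

Let $Z=[\xi_1,\dots,\xi_p,v_1,\dots,v_r]$, and let $Z_0$ be the same matrix with $w_i^0$ in place of $\xi_i$. Then $\|Z_0\|\le3$ and $\|Z-Z_0\|_F\le\lambda$. Hence
$$\|Z^\top Z-Z_0^\top Z_0\|_F\le7\lambda.$$
The off-diagonal entries of $Z_0^\top Z_0$ are $O(d^{-1/2})$. Each $w_i$ equals $\xi_i$ or $m_iv_i+\theta_i\xi_i$. This proves part 1, and also gives $\|[w_1,\dots,w_p]\|\le\|Z\|\le4$.

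Put $\rho_{il}=w_i\cdot w_l$. By (9), for any tuple $n\in(\mathbb R^d)^p$,
$$
(\mathcal Kn)_i=\sum_{l\ne i}\psi''(\rho_{il})(w_i\cdot n_l)\,w_l+O\Big(\sum_{l\ne i}\rho_{il}^2|n_l|\Big). \tag{18}
$$
The first sum has norm at most $C(\sum_{l\ne i}\rho_{il}^2)^{1/2}\|n\|_\infty$. By (10), the norm of $\mathcal K$ with respect to $\|\cdot\|_\infty$ is $O(\omega+\lambda)\ll1$.

Since $\mathcal K$ is symmetric, the same bound holds for $\|\cdot\|_1$ by duality, and for $\|\cdot\|_2$ through the spectral radius. The blocks of $D$ have eigenvalues $\psi(1)$ and $1$, with $\psi(1)\le1/3$. A Neumann series gives part 2.

Since $\|\mathbf Ju\|\le\|f_*\|\lesssim1$, part 2 gives $\|u\|_2\lesssim1$. By Lemma 3.5(3), $\|\mathbf J\|\le C\sqrt p$ and $\|\mathbf J(w)-\mathbf J(\bar w)\|\le C\|w-\bar w\|_2$. Subtracting the two systems $\mathbf J^*\mathbf Ju=\mathbf J^*f_*$ and applying part 2 proves the Lipschitz bound. ∎

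### A.4 Proof of Lemma 3.7

Write $U_j=U(w_j,v_j)$, so that $K(w_j,w_j)U_j=K(w_j,v_j)v_j$. The equations $\mathbf J^*\mathbf Ju=\mathbf J^*f_*$ become
$$
(D+\mathcal K)\tilde u=\mathbf 1e+q,\qquad e=c_1\Big(\nu-\sum_l\tilde u_l\Big), \tag{19}
$$
where
$$
\nu=\sum_jb_j(v_j-U_j),\qquad q_i=\sum_{j\ne i}b_j\big[K(w_i,v_j)v_j-K(w_i,w_j)U_j\big].
$$

*Step 1: the source terms.* Since $v_j-U_j=g_jv_j-B(m_j)w_j$, we have
$$
\nu=\sum_jb_jg_jv_j+O(\Xi). \tag{20}
$$
Fix $i\ne j$ and let $\rho=w_i\cdot w_j=m_jm_{ij}+\theta_j\,w_i\cdot\xi_j$. On $\mathcal R$ we have $m_j\ge-1/2$, so $1-m_j\le2\theta_j^2$. By (10), both $\rho-m_{ij}$ and $m_{ij}-\rho m_j$ are $O(\lambda\theta_j)$. Formula (9) gives
$$
\begin{aligned}
K(w_i,w_j)v_j&=\psi'(\rho)v_j+\chi(\rho)m_jw_i+\psi''(\rho)(m_{ij}-\rho m_j)(w_j-\rho w_i)\\
&=\psi'(m_{ij})v_j+O(\lambda^2\theta_j+\lambda^3).
\end{aligned}
$$
It also gives $K(w_i,w_j)w_j=O(\lambda^2)$ and $K(w_i,v_j)v_j=\psi'(m_{ij})v_j+O(\lambda^3)$. Substituting $U_j=\psi'(m_j)v_j+B(m_j)w_j$, we obtain
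$$
q_i=\sum_{j\ne i}b_jg_j\psi'(m_{ij})v_j+O(\lambda^3+\lambda^2\Xi). \tag{21}
$$
The same formulas show that $|q_i|\lesssim\sum_{j\ne i}o_{ij}^2$. By Lemma 3.6(1), we may split $q=q^{(1)}+q^{(2)}$ with
$$\|q^{(1)}\|_\infty\lesssim1/d,\qquad\|q^{(2)}\|_1\lesssim\lambda^2.$$
In particular, $\|q\|_1\lesssim\omega^2+\lambda^2$.

*Step 2: the size of the solution.* Eliminating $\tilde u$ from (19) gives
$$
\big(c_1^{-1}I_d+\mathbf 1^\top(D+\mathcal K)^{-1}\mathbf 1\big)e=\nu-\mathbf 1^\top(D+\mathcal K)^{-1}q .
$$
Since $0\prec D+\mathcal K\preceq2$, the matrix on the left is at least $(p/2)I_d$. The right-hand side is $O(1)$, by the $\|\cdot\|_1$ bound in Lemma 3.6(2). Hence $|e|\lesssim\eta^2$.

Put $\tilde u^{(1)}=(D+\mathcal K)^{-1}(\mathbf 1e+q^{(1)})$ and $\tilde u^{(2)}=(D+\mathcal K)^{-1}q^{(2)}$. Then $\tilde u=\tilde u^{(1)}+\tilde u^{(2)}$, with
$$
\|\tilde u^{(1)}\|_\infty\lesssim\eta^2,\qquad\|\tilde u^{(2)}\|_1\lesssim\lambda^2 .
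$$
Thus $|\tilde u_i|\lesssim\lambda^2$. Each block of $\mathcal K$ has norm $O(\lambda)$, so $\|\mathcal K\tilde u^{(2)}\|_\infty\lesssim\lambda^3$. Also $\|\mathcal K\tilde u^{(1)}\|_\infty\lesssim\eta^2$. By (19), $|\tilde u_i|\lesssim\eta^2+|q_i|$. With (21), this proves part 1.

*Step 3: the teacher components.* By (18), (10) and Cauchy–Schwarz,
$$
|v_j\cdot(\mathcal K\tilde u^{(1)})_i|\lesssim\eta^2\Big(\sum_{l\ne i,j}o_{il}o_{lj}+1_{\{i\ne j\}}o_{ij}+\sum_{l\ne i}o_{il}^2\Big)\lesssim\eta^2(\omega^2+\lambda).
$$
Moreover, $v_j\cdot(D\tilde u)_i=v_j\cdot\tilde u_i+O(\lambda^2|m_{ij}|)$. Taking the $v_j$ component of (19) gives, for every $i$,
$$
v_j\cdot\tilde u_i=v_j\cdot e+v_j\cdot q_i+O\big(\omega^2\eta^2+\lambda^3+\lambda^2|m_{ij}|\big). \tag{22}
$$
Sum (22) over $i$. We have $\sum_i\tilde u_i=\nu-e/c_1$, $|m_{ij}|\lesssim\lambda$ for $i\ne j$, and $\eta^2\le\lambda^2\le p\lambda^3$. Using the bound on $\|q\|_1$, we obtain
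$$p\,v_j\cdot e=v_j\cdot\nu+O(\omega^2+p\lambda^3).$$
By (20), $v_j\cdot e=b_jg_j\eta^2+O(\mathcal E)$.

Insert this and (21) into (22). For $i\ne j$, the result is part 2. For $i=j$, we have $v_j\cdot q_j=O(\mathcal E)$ and $(1-g_j)\eta^2\le\lambda^2|m_j|$, which gives part 3. ∎
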